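\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\D}{\mathrm{d}}
\newcommand{\dt}{\mathrm{d}_t}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}

\title{On Integrator Chains Attached to an Arbitrary Output of the Chained Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the analytic state functions $h$ of a driftless two-input chained system to which an integrator chain of any length can be attached without destroying flatness at generic points. Functions of the first three states are known to have this property, since they lead to a structurally flat triangular form. We show that, up to static feedback and removal of the states beyond the last one in $h$, there are exactly three further families. In two of them, $h$ is nonlinear in all chained coordinates. If $h$ involves only the first $m+2$ states and belongs to none of these cases, no chain longer than $6m+18$ gives a flat system. The order of the flat outputs is not restricted, and the conditions can be checked by finitely many Lie brackets.
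\end{abstract}

\section{Introduction}

A control system $\dot x=f(x,u)$ is flat in the sense of \citet{FLMR} if it has an output, with as many components as there are inputs, from whose time derivatives the state and the input can be recovered. This flat output may depend on any finite number of time derivatives of the input. For this reason it is hard to prove that a given system is not flat. The ruled manifold criterion of \citet{Sluis} and \citet{Rouchon} covers flat outputs of all orders, but every affine input system satisfies it. A complete answer is known for driftless systems with two inputs, which are flat exactly when they can be brought into chained form \citep{MR}. In the presence of a drift, most available tests restrict the flat output, see \citet{Pomet} for four states, \citet{NR} and \citet{GKS23} for linearizing feedbacks of dimension one and two, and \citet{Hartl} for a recent account.

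Large classes of flat systems are obtained from triangular forms. The form of \citet{GKS20} consists of a subsystem in extended chained form, with integrator chains at its inputs and integrator chains of arbitrary lengths at its top variables. Related forms are studied in \citet{LNR}, \citet{GKS22} and \citet{GKS24}. If only one chain is attached at the top, it may be driven by any function of the first three states of the chained subsystem. A function of the deeper states violates the compatibility condition of \citet{GKS20}. This excludes the triangular form, but it does not exclude flatness.

We therefore ask which outputs of a chained system can be integrated arbitrarily often without loss of flatness. We answer this question for one integrator chain and a chained subsystem without drift, in the analytic setting and at generic points. Besides the functions of the first three states, exactly three families occur. For sufficiently long chains, this gives verifiable necessary and sufficient conditions for flatness, with no restriction on the flat output, in a class of affine input systems of arbitrary dimension.

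The proof starts from the commuting coordinate vector fields of a flat output. This idea goes back to \citet{Hilbert} and \citet{Cartan}, see also \citet{MR} and \citet{AP}. We normalize these vector fields by means of the output, much as in \citet{KI}. The main step is to show that the normalized vector fields are unique to high order, and hence compatible with reparameterizations of time. The list of cases then comes from the classical dimension bound for Lie algebras of vector fields on the line \citep{Lie}.

\section{Notation}

All functions are real analytic, and all statements are local and refer to generic points. We work on the space whose coordinates are the state, the input and all time derivatives of the input. Every function depends on finitely many of these coordinates. A vector field may have infinitely many components. We admit infinite sums of vector fields if each function is annihilated by all but finitely many terms.

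The total time derivative is a vector field, denoted by $\dt$. It acts on one-forms as a Lie derivative, and we write $f^{(l)}=\dt^lf$. When needed, the time $t$ is added as a coordinate, with $\dt t=1$. Unless stated otherwise, functions do not depend on $t$. We write $\delta_{i,j}$ for the Kronecker symbol and $i^+=\max\{i,0\}$. For every integer $i$ and $s\ge0$, we set $\binom is=i(i-1)\cdots(i-s+1)/s!$.

Two driftless systems with scalar outputs are static feedback equivalent if a diffeomorphism of the state spaces identifies their input distributions and their outputs.

\section{Known results}\label{se:known}

We write the chained form with $n\ge3$ states as
\begin{equation}\label{eq:chained}
\dot x=u,\qquad \dot y_j=y_{j+1}u\quad(0\le j\le n-3),\qquad \dot y_{n-2}=v.
\end{equation}
Its input distribution $D$ is bracket generating. Where $u\neq0$, the pair $(x,y_0)$ is a flat output. Consequently, the time derivatives of any nonconstant function are functionally independent. Every nonconstant function of $(x,y_0,y_1)$ can be taken as the variable $x$ in other chained coordinates \citep{LR}.

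We also need a fact about linear time-varying systems \citep{SM}. Consider
\begin{equation}\label{eq:lpv}
\dot\chi=\mathsf A\chi+\mathsf Bv+\mathsf c,\qquad \chi\in\mathbb R^d,\quad v\in\mathbb R,
\end{equation}
where $\mathsf A$, $\mathsf B$, $\mathsf c$ depend on a free scalar function $\nu(t)$. Set
\[
\mathsf B_0=\mathsf B,\qquad \mathsf B_{j+1}=\mathsf A\mathsf B_j-\dot{\mathsf B}_j,\qquad \Delta=\det(\mathsf B_0,\ldots,\mathsf B_{d-1}).
\]
If $\Delta\ne0$, let $\gamma$ be the row vector with $\gamma\mathsf B_j=\delta_{j,d-1}$ for $0\le j<d$. Then $\chi$ and $v$ are functions of $\nu$, $\gamma\chi$ and their time derivatives, so $(\nu,\gamma\chi)$ is a flat output. Flat outputs of this kind occur, for instance, in \citet{MMR}.

Along an analytic curve $\nu(t)$, the determinant $\Delta$ is a Wronskian up to a nonzero factor. It vanishes identically if and only if the homogeneous system $\dot\chi=\mathsf A\chi+\mathsf Bv$ has a nonzero linear first integral $\lambda(t)\chi$.

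\section{Chained form with an integrator chain at an arbitrary output}

Let $h$ be a nonconstant function of the state of \eqref{eq:chained}. For $k\geq 0$, let $\Sigma_k$ be the system consisting of \eqref{eq:chained} and the integrator chain
\begin{equation}\label{eq:top}
z^{(k)}=h(x,y_0,\ldots,y_{n-2}).
\end{equation}
The \emph{depth} of $h$ is the smallest $m\ge0$ such that $h$ depends only on $(x,y_0,\ldots,y_m)$.

If $m\le1$, we can choose chained coordinates with $h=x$. Then $\Sigma_k$ is in the triangular form of \citet[Section~5.1, Case~3]{GKS20}, and it is flat for every $k$. If $m\geq2$ and $k\geq1$, the bracket of the drift with $\partial_{y_m}$ has a component along $\partial_{z^{(k-1)}}$. This violates condition (c) of their Theorem~1.

From now on, let $m\ge2$. The states $y_j$ with $j>m$ are recovered from $y_{j}=\dot y_{j-1}/\dot x$, so they have no influence on flatness. The same holds for integrator chains at the inputs. Hence we assume $n=m+2$.

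We consider three normal forms for a driftless system with $m+2$ states and output $h$.

\medskip\noindent\emph{Type I.} The system is \eqref{eq:chained}, and with arbitrary functions $a_j(x)$ and $a(x)$,
\begin{equation}\label{eq:I}
h=y_m+\sum_{j=0}^{m-1}a_j(x)y_j+a(x).
\end{equation}

\noindent\emph{Type II.} With constants $a_j$ and $a$,
\begin{equation}\label{eq:II}
\dot\xi_j=\xi_{j+1}u\quad(0\le j\le m),\qquad \dot\xi_{m+1}=v,\qquad
h=\xi_{m+1}+\sum_{j=0}^ma_j\xi_j+a.
\end{equation}

\noindent\emph{Type III.} With a constant $a$,
\begin{equation}\label{eq:III}
\begin{gathered}
\dot\xi_j=\Bigl(\xi_{j+1}-\frac{m+2-j}{m+2}\,\xi_1\xi_j\Bigr)u\quad(1\le j\le m+1),\qquad \dot\xi_{m+2}=v,\\
h=\pm\xi_{m+2}+a.
\end{gathered}
\end{equation}

To bring \eqref{eq:II} or \eqref{eq:III} into the form \eqref{eq:chained}, take the first two states as $(x,y_0)$ and set $y_{j+1}=\dot y_j/\dot x$. This transformation is triangular, so $h$ has depth $m$ in both cases.

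As a motivating example, consider the kinematic car
\begin{equation}\label{eq:car}
\dot X_1=\sigma\cos\vartheta,\qquad \dot X_2=\sigma\sin\vartheta,\qquad \dot\vartheta=\sigma\kappa,\qquad \dot\kappa=\tau,
\end{equation}
with inputs $\sigma$ and $\tau$. Both the curvature $\kappa$ and the turning radius $1/\kappa$ have depth two. We will see that the radius can be integrated any number of times, whereas three integrations of the curvature give a system which is not flat.

\section{Characterization of the admissible outputs}

Since $\partial_{y_m}h\ne0$, we can use $h$ as a state and write
\[
y_m=F(x,y_0,\ldots,y_{m-1},h),\qquad F_h\ne0 .
\]
Let $\J^p$ be the manifold of dimension $2p+m+2$ with the coordinates $y_0,\ldots,y_{m-1}$ and $x^{(l)},h^{(l)}$, $0\le l\le p$. Functions on $\J^p$ are said to have \emph{order} at most $p$. We always assume $\dot x\neq0$. The one-forms
\[
\theta_j=\D y_j-y_{j+1}\D x\quad(0\le j\le m-1),\qquad \omega=\dot x\,\D h-\dot h\,\D x
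\]
satisfy
\begin{equation}\label{eq:structure}
\begin{gathered}
\dt\theta_j=\dot x\,\theta_{j+1}\quad(j\le m-2),\qquad
\dt\theta_{m-1}=\dot x\sum_{j=0}^{m-1}F_{y_j}\theta_j+F_h\,\omega,\\
\D\theta_{m-2}=\D x\wedge\theta_{m-1}.
\end{gathered}
\end{equation}

A \emph{ladder} is a sequence $(Y_i)_{i\in\mathbb Z}$ of vector fields with $Y_{i+1}=[Y_i,\dt]$ and $Y_it=0$, such that each function is annihilated by $Y_i$ for all sufficiently negative $i$. We use ladders both for \eqref{eq:chained} and for $\Sigma_k$. For every one-form $\alpha$,
\begin{equation}\label{eq:leibniz}
(\dt\alpha)(Y_i)=\dt\bigl(\alpha(Y_i)\bigr)+\alpha(Y_{i+1}).
\end{equation}
Let $\iota(\alpha)$ be the smallest $i$ with $\alpha(Y_i)\neq0$, or $\infty$ if there is none. By \eqref{eq:leibniz} we have $\iota(\dt\alpha)=\iota(\alpha)-1$, and \eqref{eq:structure} gives
\begin{equation}\label{eq:index}
\iota(\theta_j)=\iota(\omega)+m-j,\qquad 0\le j\le m-1.
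\end{equation}

A ladder is \emph{normalized} if $Y_ih=\delta_{i,0}$ for all $i$ and $Y_ix=0$ for $i\le0$. For such a ladder, set
\[
N_i=Y_ix,\qquad w_i^j=\theta_j(Y_i),\qquad r_i=w_i^{m-2}.
\]
Then $w_i^j=0$ for $i\le0$, and \eqref{eq:structure} and \eqref{eq:leibniz} yield
\begin{equation}\label{eq:recursion}
\begin{aligned}
Y_ih^{(l)}&=\delta_{i+l,0},\qquad Y_ix^{(l)}=\sum_{s=0}^l\binom ls\dt^sN_{i+l-s},\\
w_{i+1}^j&=-\dt w_i^j+\dot x\,w_i^{j+1}\qquad(j\le m-2),\\
w_{i+1}^{m-1}&=-\dt w_i^{m-1}+\dot x\sum_{j=0}^{m-1}F_{y_j}w_i^j+F_h\bigl(\dot x\,\delta_{i,0}-\dot hN_i\bigr).
\end{aligned}
\end{equation}
Conversely, any functions $N_1,N_2,\ldots$ define a normalized ladder for \eqref{eq:chained} by these formulas. The \emph{canonical ladder} is obtained by solving the equations
\begin{equation}\label{eq:canonical}
Y_0r_{c+1}=0,\qquad c=1,2,\ldots,
\end{equation}
successively for $N_c$. Lemma~\ref{lem:canonical} below shows that this is possible in exactly one way. For instance, $r_2=\dot x^2F_h$ and $N_1=-\dot xF_{hh}/(2F_h)$.

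\begin{thm}\label{thm:main}
Let $h$ be an analytic output of depth $m\geq2$ of the driftless chained form \eqref{eq:chained} with $n=m+2$, and let $K=6m+18$. At generic points, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Sigma_k$ is flat for every $k\ge0$.
\item $\Sigma_k$ is flat for some $k>K$.
\item The canonical ladder satisfies $[Y_i,Y_j]f=0$ whenever $f$ has order at most $p$ and $p+i^++j^+\le K$.
\item The system \eqref{eq:chained} with the output $h$ is static feedback equivalent to a normal form of Type I, II or III.
\end{enumerate}
The type in \textup{(d)} is unique.
\end{thm}

Condition (c) is a finite test. It suffices to take coordinates for $f$, and brackets with $i<-K$ or $j<-K$ annihilate these coordinates trivially. The derivatives of $F$ follow from those of $h$ by implicit differentiation, so no differential equation has to be solved.

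The meaning of the conditions is as follows. A flat output of $\Sigma_k$ produces a normalized ladder whose members commute up to the index $k$. Its first coefficients must be the canonical ones, which gives (c). Condition (c) in turn implies that the system becomes linear once a certain function $\nu$ is prescribed as a function of time. Under reparameterizations of time, $\nu$ behaves like a scalar, a density or an affine connection, and these are the three types. A fourth possibility, corresponding to a projective connection, is excluded in the last step of the proof.

\subsection{Determining flat outputs}\label{subse:outputs}

For each type, $\Sigma_k$ can be written in the form \eqref{eq:lpv}. We set $M=m$, $m+1$, $m+2$ for the Types I, II, III, respectively.

\paragraph{Type I:} Take $\nu=x$. The equations for $y_0,\ldots,y_M$ and $z,\ldots,z^{(k-1)}$ have the form \eqref{eq:lpv}, with coefficients depending on $\nu$ and $\dot\nu$.

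\paragraph{Type II:} Take $\nu=u$. The equations for $\xi_0,\ldots,\xi_M$ and $z,\ldots,z^{(k-1)}$ have the form \eqref{eq:lpv}.

\paragraph{Type III:} Set $\xi_0=1$ and
\[
\nu=\frac{\dot u}u+\frac{\xi_1u}{M},\qquad \chi_j=u^{j-M}\xi_j\quad(0\le j\le M).
\]
Then
\begin{equation}\label{eq:IIIlinear}
\dot\chi_j=\chi_{j+1}-(M-j)\nu\chi_j\quad(j<M),\qquad \dot\chi_M=v,\qquad z^{(k)}=\pm\chi_M+a.
\end{equation}
The input $u$ is locally recovered from $\chi_0=u^{-M}$, and then $\xi_j=u^{M-j}\chi_j$.

\medskip
In all three cases $\Delta\neq0$, by Lemma~\ref{lem:controllable} below. Hence $(\nu,\gamma\chi)$ from Section~\ref{se:known} is a flat output of $\Sigma_k$.

\subsection{Remarks and limitations}

We do not claim that the bound $6m+18$ is optimal. For $k\le K$, the three normal forms remain sufficient for flatness, and the proof gives necessary conditions, but we obtain no classification. Example~1 shows that these necessary conditions can already fail for $k=3$. The absence of a drift in \eqref{eq:chained} is essential for our proof, because we use that reparameterized trajectories are again trajectories. Two chains at two different outputs and the singularities of the flat outputs are not treated.

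\subsection{Proof of Theorem~\ref{thm:main}}

We use three lemmas, which are proved in Appendix~\ref{ap:supplements}.

\begin{lem}\label{lem:canonical}
Every normalized ladder satisfies $\theta_{m-2}([Y_0,Y_j])=Y_0r_j$. The first $c$ equations \eqref{eq:canonical} determine $N_1,\ldots,N_c$ uniquely, also for ladders on $\Sigma_k$. For the canonical ladder, $N_c$ and $r_{c+1}$ have order at most $c$, and
\begin{equation}\label{eq:leading}
\frac{\partial r_{c+1}}{\partial x^{(c)}}=(-1)^{c+1}(c+1)\,\dot xF_h\neq0,\qquad c\geq1.
\end{equation}
If $f$ has order at most $p$, then $Y_if$ has order at most $p+i^+$ and involves only those $N_c$ with $c\le p+i^+$.
\end{lem}

\begin{lem}\label{lem:cartan}
Let $(A_i)$ be a ladder of commuting vector fields with $\iota(\D h)=0$ and $\iota(\theta_0)<\infty$. Then $A_ix=0$ for $i\le0$.
\end{lem}

\begin{lem}\label{lem:controllable}
For each of the three types and every $k\geq0$, the determinant $\Delta$ of the system in Section~\ref{subse:outputs} does not vanish identically as a function of $\nu,\dot\nu,\ldots$
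\end{lem}

Section~\ref{subse:outputs} and Lemma~\ref{lem:controllable} prove (d)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. It remains to show that (c) is necessary for (b) and sufficient for (d), and that the type is unique.

\medskip\noindent\emph{Necessity.}
Let $(\psi_1,\psi_2)$ be a flat output of $\Sigma_k$, and use its time derivatives as coordinates. After a constant linear transformation of the flat output, each of the nonzero forms $\D h$ and $\theta_0$ involves some $\D\psi_1^{(s)}$. Let $\beta$ be the highest order of a derivative of $\psi_1$ in $h$, and set
\[
A_i=\partial/\partial\psi_1^{(\beta-i)}\quad(i\le\beta),\qquad A_i=0\quad(i>\beta).
\]
This is a ladder of commuting vector fields with $\iota(\D h)=0$ and $\iota(\theta_0)<\infty$. By Lemma~\ref{lem:cartan}, $A_ix=0$ for $i\le0$.

From $z^{(k)}=h$ we get $\iota(\D z^{(s)})=k-s$ for all $s\geq0$. Thus the matrix $(A_iz^{(s)})$ with $i\le k$ and $s\ge0$ is triangular with nonzero diagonal. It follows that a combination of the $A_i$, $i\le k$, is determined by its values on the functions $z^{(s)}$. It also follows that for each $i\le k$ there is a unique combination $Y_i$ of the $A_j$, $j\le i$, with
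\[
Y_iz^{(s)}=\delta_{i+s,k}\qquad\text{for all }s\ge0.
\]
Comparing values on the $z^{(s)}$ gives
\begin{equation}\label{eq:commute}
[Y_i,\dt]=Y_{i+1}\quad(i<k),\qquad [Y_i,Y_j]=0\quad(i,j\le k).
\end{equation}
We continue the sequence by $Y_{i+1}=[Y_i,\dt]$ and obtain a normalized ladder on $\Sigma_k$.

By \eqref{eq:commute} and Lemma~\ref{lem:canonical}, its coefficients $N_1,\ldots,N_{k-1}$ are the canonical ones. The brackets in (c) involve only $N_1,\ldots,N_K$ and indices $i,j\le K$. For $k>K$, they therefore vanish by \eqref{eq:commute}.

\medskip\noindent\emph{Sufficiency.}
Let $(Y_i)$ be the canonical ladder and assume (c). We set
\[
Q=2m+6,\qquad P=2Q-2,
\]
so that $K=P+2(m+4)$. The normal form is constructed in six steps.

\paragraph{Step 1: Reparameterizations of time.}
For a function $\varphi(t)$, define the vector field $E_\varphi$ by
\[
E_\varphi t=0,\qquad E_\varphi y_j=\varphi\dot y_j,\qquad E_\varphi x^{(l)}=\dt^l(\varphi\dot x),\qquad E_\varphi h^{(l)}=\dt^l(\varphi\dot h).
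\]
Then $E_\varphi f=\varphi\dot f$ for every state function $f$. Since $\dot y_j=y_{j+1}\dot x$, the vector field $E_\varphi$ commutes with $\dt$. Moreover, $[E_\varphi,E_\rho]=E_{\rho\dot\varphi-\varphi\dot\rho}$. Set
\[
\widetilde Y_i=\sum_{s\geq0}(-1)^s\binom is\varphi^{(s)}Y_{i+1-s},\qquad Z_i=[E_\varphi,Y_i]+\widetilde Y_i.
\]
We claim that
\begin{equation}\label{eq:invariance}
Z_if=0\qquad\text{if $f$ has order at most $p$ and } p+i\le K-2.
\end{equation}

By Pascal's rule, $(\widetilde Y_i)$ is a ladder, and hence so is $(Z_i)$. We have $[E_\varphi,Y_i]h=-\varphi\delta_{i,-1}$ and $\widetilde Y_ih=\varphi\delta_{i,-1}$, so $Z_ih=0$ for all $i$. For $i\le0$, we have $Z_ix=-\varphi N_{i+1}+\varphi N_{i+1}=0$.

Suppose that the first index $c$ with $Z_cx\neq0$ satisfies $c\le K-2$. Then $c\geq1$, and \eqref{eq:index} for the ladder $(Z_i)$ gives $\theta_{m-2}(Z_{c+1})=0$. The vector field $Z_0$ annihilates the state, all $h^{(l)}$, and the $x^{(l)}$ with $l<c$, while $Z_0x^{(c)}=Z_cx$. By the Jacobi identity,
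\[
[Z_0,Y_{c+1}]+[Y_0,Z_{c+1}]=[E_\varphi,[Y_0,Y_{c+1}]]+[\widetilde Y_0,Y_{c+1}]+[Y_0,\widetilde Y_{c+1}].
\]
Since $c+2\le K$, the right-hand side annihilates all state functions by (c). We apply $\theta_{m-2}$ to the left-hand side. Both $Y_0$ and $Z_0$ annihilate $\D x$ and all $\theta_j$, so \eqref{eq:structure} gives
\[
0=Z_0r_{c+1}+Y_0\bigl(\theta_{m-2}(Z_{c+1})\bigr)=\frac{\partial r_{c+1}}{\partial x^{(c)}}\,Z_cx.
\]
This contradicts \eqref{eq:leading}. Hence $Z_ix=0$ for $i\le K-2$, and \eqref{eq:invariance} follows from \eqref{eq:leibniz} and \eqref{eq:index}.

For $s\geq1$, let $E_s$ be the restriction of $E_{t^s/s!}$ to $t=0$. Explicitly,
\[
E_s=\sum_{l\geq s}\binom ls\bigl(x^{(l-s+1)}\partial_{x^{(l)}}+h^{(l-s+1)}\partial_{h^{(l)}}\bigr).
\]
For $s\neq s'$, the bracket $[E_s,E_{s'}]$ is a nonzero constant multiple of $E_{s+s'-1}$. In the range of \eqref{eq:invariance},
\begin{equation}\label{eq:EY}
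[E_s,Y_i]f=(-1)^{s+1}\binom isY_{i+1-s}f.
\end{equation}

\paragraph{Step 2: Reduction to finite dimension.}
For $s\geq1$, the vector fields $E_s$ and $Y_{-s}$ annihilate all functions of order less than $s$. On $(x^{(s)},h^{(s)})$ they take the independent values $(\dot x,\dot h)$ and $(0,1)$. Hence a function has order at most $p$ if and only if it is annihilated by $E_s$ and $Y_{-s}$ for all $s>p$.

Let $p\le P$ and $i\le\min\{p,m+4\}$. Let $f$ have order at most $p$, and let $s>p$. Then $Y_{-s}Y_if=0$ by (c). Also $E_sY_if=0$ by \eqref{eq:EY}, because $\binom is=0$ if $i\geq0$, and $Y_{i+1-s}f=0$ if $i<0$. Thus $Y_if$ has order at most $p$, and $Y_i$ defines a vector field on $\J^p$.

These vector fields on $\J^p$ commute, since $P+2(m+4)=K$, and they satisfy \eqref{eq:EY}. The vector fields $E_s$ and $Y_{-s}$ with $1\le s\le p$ form a frame along the fibres of $\J^p\to\J^0$.

\paragraph{Step 3: A rank bound.}
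We show that $Y_1,\ldots,Y_{m+4}$ are linearly dependent at every point of $\J^Q$. Suppose that they are independent at the projection of a point $o\in\J^P$.

On $\J^P$, let $\mathfrak e$ be the real span of $E_1,\ldots,E_P$. Let $\mathfrak y$ be the real span of the $Y_i$ with $-P\le i\le m+4$ and $i\neq0$. By Step~2, $[\mathfrak y,\mathfrak y]=0$ and $[\mathfrak e,\mathfrak y]\subset\mathfrak y$. The bracket of two vector fields which vanish at $o$ vanishes at $o$ as well. Therefore
\[
\mathfrak a=\{E\in\mathfrak e:\ (E+Y)(o)=0\text{ for some }Y\in\mathfrak y\}
\]
is a Lie subalgebra of $\mathfrak e$.

Consider a relation $(E+\sum_ic_iY_i)(o)=0$ in which $E$ involves only those $E_s$ with $s>Q$. Evaluation on $\dot h,\ldots,h^{(Q)}$ gives $c_{-1}=\cdots=c_{-Q}=0$. Projection to $\J^Q$ then gives $c_1=\cdots=c_{m+4}=0$. By the frame property in Step~2, the relation is trivial.

We draw two conclusions. First, call the smallest $s$ for which $E_s$ occurs in $E$ the leading index of $E$. Then every nonzero element of $\mathfrak a$ has leading index at most $Q$.

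Second, $\dim\mathfrak a\geq3$. Indeed, the combinations of $Y_1(o),\ldots,Y_{m+4}(o)$ which annihilate $\D x,\D y_0,\ldots,\D y_{m-1}$ form a space of dimension at least three. They also annihilate $\D h$, so they are tangent to the fibre over $\J^0$. Expanding them in the frame of Step~2 defines a linear map from this space to $\mathfrak a$, which is injective by the argument above.

Thus at least three leading indices occur in $\mathfrak a$. Let $s<s'$ be the two largest, so that $2\le s<s'\le Q$. The bracket of two corresponding elements has the leading index $s+s'-1$, and $s'<s+s'-1\le P$. This contradicts the choice of $s'$.

\paragraph{Step 4: A flat output in which $h$ is affine.}
Let $M$ be the smallest integer for which a relation
\begin{equation}\label{eq:relation}
Y_{M+1}=\sum_{i=1}^Mc_iY_i
\end{equation}
holds on $\J^Q$, with functions $c_i$. By \eqref{eq:index}, the vector fields $Y_1,\ldots,Y_m$ are independent. Together with Step~3, this gives
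\[
M=m+\ell,\qquad 0\le\ell\le3,\qquad 2M\le Q.
\]

For $0\le p\le Q$, let $I_p$ be the set of functions of order at most $p$ which are annihilated by all $Y_i$ with $i\le M$. These are the first integrals of the involutive distribution on $\J^Q$ spanned by $Y_{-Q},\ldots,Y_M$ and $E_{p+1},\ldots,E_Q$. Taking brackets of \eqref{eq:relation} with the $Y_i$ shows that its coefficients belong to $I_Q$. From $Y_i\dot f=\dt(Y_if)+Y_{i+1}f$ and \eqref{eq:relation} we obtain
\begin{equation}\label{eq:shift}
\dt I_p\subset I_{p+1},\qquad p<Q.
\end{equation}

The vector fields $Y_{-Q},\ldots,Y_M$ are independent on $\J^Q$, so $I_Q$ contains exactly $Q+1-\ell$ independent functions. This number drops by at most one from $I_p$ to $I_{p-1}$. Hence there is a nonconstant $\nu\in I_\ell$. Its time derivatives are independent, so by \eqref{eq:shift}, $I_Q$ consists of the functions of $\nu,\ldots,\nu^{(Q-\ell)}$. Differentiating an element of $I_p$ a further $Q-p$ times shows that
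\begin{equation}\label{eq:Ip}
I_p\ \text{consists of the functions of}\ \nu,\ldots,\nu^{(p-\ell)}.
\end{equation}
For $p<\ell$, this means that $I_p$ consists of constants. In particular, $E_\ell\nu\neq0$ if $\ell\geq1$.

By \eqref{eq:Ip}, the $2M+1$ commuting vector fields $Y_{-M},\ldots,Y_M$ have exactly $m+1$ independent first integrals on $\J^M$. They are therefore independent on $\J^M$, and there is a function $\eta$ of order at most $M$ with $Y_i\eta=\delta_{i,M}$ for $i\le M$. By \eqref{eq:leibniz},
\begin{equation}\label{eq:triangular}
Y_i\eta^{(j)}=0\quad(i<M-j),\qquad Y_{M-j}\eta^{(j)}=1.
\end{equation}
Furthermore, $Y_i\eta^{(j)}\in I_{M+j}$ for $i\le M$ and $0\le j\le M$. The bound on the order follows from Step~2. That these functions are first integrals follows by induction on $j$ from
\[
Y_i\eta^{(j+1)}=\dt\bigl(Y_i\eta^{(j)}\bigr)+Y_{i+1}\eta^{(j)},
\]
using \eqref{eq:shift} for the first term and, if $i=M$, \eqref{eq:relation} for the second.

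The triangular system $\sum_{j=0}^Ma_jY_i\eta^{(j)}=\delta_{i,0}$, $0\le i\le M$, thus has a solution with $a_j\in I_Q$ and $a_M=1$. Since $Y_ih=\delta_{i,0}$, we get
\begin{equation}\label{eq:affine}
h=\eta^{(M)}+\sum_{j<M}a_j\eta^{(j)}+a,\qquad a_j,a\in I_Q.
\end{equation}

Finally, $\nu,\ldots,\nu^{(Q-\ell)},\eta,\ldots,\eta^{(M)}$ are $Q+m+2$ independent first integrals of $Y_{-Q},\ldots,Y_{-1}$ on $\J^Q$. By a dimension count, they form a complete set. The states are first integrals too, so they are functions of this set. Hence $(\nu,\eta)$ is a flat output of \eqref{eq:chained}.

\paragraph{Step 5: Prescribing $\nu$.}
Choose a polynomial $\bar\nu(t)$ whose derivatives at $t=0$ agree, to sufficiently high order, with the values of $\nu,\dot\nu,\ldots$ at a generic point. Let $\mathcal L$ be the submanifold given by $\nu^{(j)}=\bar\nu^{(j)}(t)$ for all $j$. It has the coordinates $(t,\eta,\dot\eta,\ldots)$, and $\dt$ is tangent to it. On $\mathcal L$, the coefficients in \eqref{eq:affine} are functions of $t$, and the state is given by a map
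\[
\Phi:\ (t,\eta,\ldots,\eta^{(M)})\longmapsto(x,y_0,\ldots,y_{m-1},h).
\]
The domain of $\Phi$ carries the chained distribution
\[
C=\Span{T,\partial_{\eta^{(M)}}},\qquad T=\partial_t+\sum_{j<M}\eta^{(j+1)}\partial_{\eta^{(j)}}.
\]

Every curve $\eta(t)$ yields a trajectory, so $\Phi_*$ maps $C$ into $D$. By \eqref{eq:triangular} and $Y_0x=0$, the function $x$ does not depend on $\eta^{(M)}$. Since $Tx=\dot x\neq0$ and $\partial h/\partial\eta^{(M)}=1$, the map $\Phi_*:C\to D$ is a pointwise isomorphism. Vector fields in $D$ therefore lift to $\Phi$-related vector fields, and so do their brackets. As $D$ is bracket generating, $\Phi$ is a submersion. Its fibres have dimension $M-m=\ell$.

If $\ell=0$, then $\Phi$ is a local diffeomorphism. Renaming $t$ as $x$ and $\eta^{(j)}$ as $y_j$ turns \eqref{eq:affine} into Type~I.

\paragraph{Step 6: The cases $\ell\geq1$.}
By \eqref{eq:EY}, the following functions belong to $I_Q$:
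\begin{equation}\label{eq:Eeta}
E_s\nu\quad(s\geq1),\qquad E_1\eta+M\eta,\qquad E_s\eta\quad(s\geq2).
\end{equation}
On $\mathcal L$ they are functions of $t$. The equation
\[
E_\varphi\nu=\varphi\dot\nu+\sum_{s=1}^\ell\varphi^{(s)}E_s\nu=0\qquad\text{on }\mathcal L
\]
is thus a linear ordinary differential equation of order $\ell$ for $\varphi$. Let $\mathfrak s$ be its solution space, which has dimension $\ell$.

For $\varphi\in\mathfrak s$, the vector field $E_\varphi$ is tangent to $\mathcal L$, because it commutes with $\dt$. The same then holds for
\[
R_\varphi=\varphi\,\dt-E_\varphi=\varphi\,\partial_t-\sum_{s\geq1}\varphi^{(s)}E_s .
\]
This vector field annihilates the state and satisfies
\[
[R_\varphi,\dt]=-\dot\varphi\,\dt,\qquad [R_\varphi,R_\rho]=R_{\varphi\dot\rho-\rho\dot\varphi}.
\]
By \eqref{eq:Eeta}, its restriction to $\mathcal L$ is the prolongation of
\[
\varphi\,\partial_t+\bigl(M\dot\varphi\,\eta+b_\varphi(t)\bigr)\partial_\eta
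\]
for some function $b_\varphi$. Induction on $j$ gives
\[
R_\varphi\eta^{(j)}=(M-j)\dot\varphi\,\eta^{(j)}+\Bigl(Mj-\binom j2\Bigr)\ddot\varphi\,\eta^{(j-1)}+\cdots,
\]
where the omitted terms involve only $t$ and lower derivatives of $\eta$. The coefficient of $\eta^{(M-1)}$ in the identity $R_\varphi h=0$ now yields
\begin{equation}\label{eq:second}
\binom{M+1}2\ddot\varphi+\frac{\D}{\D t}(a_{M-1}\varphi)=0.
\end{equation}
Every $\varphi\in\mathfrak s$ solves this second-order equation. Hence $\ell\le2$.

Choose $\varphi\in\mathfrak s$ with $\varphi(0)=1$. If $\ell=2$, then $\mathfrak s$ is the whole solution space of \eqref{eq:second}, and we choose $\varphi$ such that $\binom{M+1}2\dot\varphi+a_{M-1}\varphi=0$. Introduce the variables
\[
\bar t=\int_0^t\frac{\D t'}{\varphi(t')},\qquad \zeta=\varphi^{-M}\eta+g(t),
\]
with $g$ chosen such that $R_\varphi\zeta=0$. Let $\zeta_j$ be the $j$-th derivative of $\zeta$ with respect to $\bar t$. In the coordinates $(\bar t,\zeta_0,\ldots,\zeta_M)$, the distribution $C$ is again chained, and $R_\varphi=\partial_{\bar t}$. Therefore $\Phi$ does not depend on $\bar t$, and
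\[
h=\zeta_M+\sum_{j<M}\bar a_j\zeta_j+\bar a
\]
with constant coefficients. If $\ell=1$, then $\Phi$ induces a local diffeomorphism from $(\zeta_0,\ldots,\zeta_{m+1})$ to the state. This is Type~II.

Let $\ell=2$. Then $\rho=\bar t\varphi$ also solves \eqref{eq:second}, and $R_\rho$ is the prolongation of $\bar t\,\partial_{\bar t}+(M\zeta+b(\bar t))\partial_\zeta$ for some function $b$. From $[R_\varphi,R_\rho]=R_\varphi$ it follows that $b$ is constant, and we remove it by adding a constant to $\zeta$. Now
\[
R_\rho=\bar t\,\partial_{\bar t}+\sum_{j}(M-j)\zeta_j\partial_{\zeta_j},
\]
and $R_\rho h=0$ forces $\bar a_j=0$ for all $j<M$. Near a point with $\zeta_0\neq0$, the map $\Phi$ factors through the common invariants of $R_\varphi$ and $R_\rho$,
\[
\xi_j=\operatorname{sign}(\zeta_0)\,|\zeta_0|^{(j-M)/M}\,\zeta_j,\qquad 1\le j\le M=m+2,
\]
and the induced map is a local diffeomorphism. We have $h=\pm\xi_M+\bar a$ and
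\[
\frac{\D\xi_j}{\D\bar t}=|\zeta_0|^{-1/M}\Bigl(\xi_{j+1}-\frac{M-j}M\xi_1\xi_j\Bigr),\qquad j<M.
\]
This is Type~III, and (d) is proved.

\medskip\noindent\emph{Uniqueness of the type.}
Consider a normal form, with $M$ and $\nu$ as in Section~\ref{subse:outputs}. Let $\eta=y_0$, $\xi_0$ or $\chi_0$, according to the type. Then $(\nu,\eta)$ is a flat output of the driftless system. The output $h$ is affine in $\eta,\ldots,\eta^{(M)}$, with coefficients depending on $\nu,\dot\nu,\ldots$

Set $A_i=\partial/\partial\eta^{(M-i)}$ for $i\le M$ and $A_i=0$ otherwise. The projection of $A_0$ to the state space is a nonzero multiple of the input vector field of $v$. It is not parallel to the velocity, so $\omega(A_0)\neq0$. By \eqref{eq:index}, Lemma~\ref{lem:cartan} therefore applies in any chained coordinates.

Normalize this ladder as in the necessity part, with $k=0$. The resulting $Y_i$ are combinations of the $A_j$ whose coefficients depend only on $\nu,\dot\nu,\ldots$ Hence they all commute, and by Lemma~\ref{lem:canonical} they form the canonical ladder. The $Y_i$ with $i\geq1$ lie in the $M$-dimensional space of those combinations of the $A_j$ which annihilate all $h^{(s)}$, and $Y_1,\ldots,Y_M$ are independent. Thus
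\[
M=\dim\Span{Y_i: i\geq1}
\]
is determined by the canonical ladder, and so is the type.\qed

\section{Examples}

\paragraph{Example 1.}
Consider the car \eqref{eq:car} with the output $h=1/\kappa$, where $\kappa\neq0$. The functions
\[
x=\vartheta,\qquad y_0=X_1\sin\vartheta-X_2\cos\vartheta,\qquad y_1=X_1\cos\vartheta+X_2\sin\vartheta,\qquad y_2=\frac1\kappa-y_0
\]
are chained coordinates, and $h=y_2+y_0$. This is Type~I, so $\Sigma_k$ is flat for every $k$.

Now let $h=\kappa$. With $x=X_1$, $y_0=X_2$ and $y_1=\tan\vartheta$, where $\cos\vartheta>0$, we have $F=h\,g(y_1)$ and $g=(1+y_1^2)^{3/2}$. Since $F_{hh}=0$, we get $N_1=0$. The recursion \eqref{eq:recursion} gives
\[
w_1^1=\dot xg,\qquad w_2^1=-\ddot xg,\qquad r_3=-3\dot x\ddot xg-\dot x^3hgg',
\]
and $Y_0r_3=0$ yields $N_2=-\dot x^2g'/3$. With $Y_1\dot x=N_2$ and $Y_1y_1=\dot xg$, we obtain
\[
[Y_1,Y_2]x=Y_1N_2=\frac{\dot x^3}9\bigl(2(g')^2-3gg''\bigr)=-\dot x^3(1+y_1^2)\neq0.
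\]
This computation uses only $N_1$ and $N_2$. If $\Sigma_k$ were flat for some $k\geq3$, the ladder from the necessity part would have these two coefficients, which contradicts \eqref{eq:commute}. Hence $\Sigma_k$ is not flat for any $k\geq3$.

\paragraph{Example 2.}
Consider \eqref{eq:chained} with $n=4$ and the output
\[
h=y_0^2y_2+y_0y_1^2.
\]
The coordinates $(\xi_0,\xi_1,\xi_2,\xi_3)=(x,y_0,y_0y_1,h)$ and the new input $\bar u=u/y_0$ give Type~II. So $\Sigma_k$ is flat for every $k$, with $\nu=\bar u$ as a component of a flat output.

For the same system, consider
\[
h=y_0^2y_2+y_0y_1^2+\tfrac94xy_0y_1+2y_0^2+\tfrac{13}8x^2y_0+\tfrac3{32}x^4.
\]
With $\bar u=u/y_0$ and
\[
\xi_1=x,\qquad \xi_2=y_0+\tfrac34x^2,\qquad \xi_3=y_0y_1+2xy_0+\tfrac38x^3,\qquad \xi_4=h,
\]
we obtain Type~III. Again $\Sigma_k$ is flat for every $k$, now with $\nu=\dot{\bar u}/\bar u+x\bar u/4$. By the uniqueness of the type, neither of these two outputs takes the form \eqref{eq:I} in any chained coordinates.

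\section{Conclusion}

For an analytic output of the driftless chained form, we have decided at generic points whether integrator chains of all lengths preserve flatness. This is the case for outputs of depth at most one, which give the triangular form of \citet{GKS20}, and for exactly three further families. For an output of depth $m\geq2$, a single chain longer than $6m+18$ already decides the question. Short chains, pairs of outputs, and subsystems in extended chained form with a nonzero drift remain open.

\appendix
\section{Supplements}\label{ap:supplements}

\begin{proof}[Proof of Lemma~\ref{lem:canonical}]
The vector field $Y_0$ annihilates $\D x$ and all $\theta_j$. By \eqref{eq:structure}, $\D\theta_{m-2}(Y_0,Y_j)=0$, and hence $\theta_{m-2}([Y_0,Y_j])=Y_0r_j$.

We proceed by induction on $c\geq1$. Assume that for $i<c$, the function $N_i$ has been determined and has order at most $i$. By \eqref{eq:recursion}, the functions $w_i^j$ with $1\le i\le c$ are then determined and have order at most $i$.

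Write $q_i=w_i^{m-1}$. We have $q_1=\dot xF_h$, and $q_{i+1}+\dt q_i$ has order at most $i$ for $1\le i<c$. Thus
\[
\frac{\partial q_i}{\partial x^{(i)}}=(-1)^{i-1}F_h,\qquad 1\le i\le c.
\]
From $r_1=0$ and $r_{i+1}=-\dt r_i+\dot xq_i$, it follows that $r_{c+1}$ is determined and has order at most $c$. For $c=1$, formula \eqref{eq:leading} follows from $r_2=\dot x^2F_h$. For $c\geq2$, it follows from
\[
\frac{\partial r_{c+1}}{\partial x^{(c)}}=-\frac{\partial r_c}{\partial x^{(c-1)}}+(-1)^{c-1}\dot xF_h.
\]

The equation $Y_0r_{c+1}=0$ reads
\[
\frac{\partial r_{c+1}}{\partial h}+\sum_{l=1}^c\frac{\partial r_{c+1}}{\partial x^{(l)}}\sum_{s=0}^{l-1}\binom ls\dt^sN_{l-s}=0.
\]
The unknown $N_c$ occurs only for $l=c$ and $s=0$, with the nonzero coefficient \eqref{eq:leading}. All other terms are known and have order at most $c$. So $N_c$ is uniquely determined and has order at most $c$. In particular, it does not depend on the states of the integrator chain. The last assertion of the lemma follows from \eqref{eq:recursion} and $Y_iy_j=w_i^j+y_{j+1}N_i$.
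\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cartan}]
By \eqref{eq:index}, the index $e=\iota(\omega)$ is finite, $\iota(\theta_{m-1})=e+1$ and $\iota(\theta_{m-2})=e+2$. Let $i\le e$. The vector fields $A_i$ and $A_{e+1}$ commute and are annihilated by $\theta_{m-2}$. Therefore
\[
0=\D\theta_{m-2}(A_i,A_{e+1})=(A_ix)\,\theta_{m-1}(A_{e+1}).
\]
The last factor is nonzero, so $A_ix=0$ for all $i\le e$. From $\omega=\dot x\,\D h-\dot h\,\D x$ we now get $e=\iota(\D h)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:controllable}]
Let $L=\sum_{j=0}^Ma_j(x)\partial_x^j$ with $a_M=1$ have analytic coefficients near $x^*$. Consider the homogeneous system
\begin{equation}\label{eq:homogeneous}
\dot y_j=\dot x\,y_{j+1}\quad(j<M),\qquad \dot y_M=v,\qquad z^{(k)}=\sum_{j=0}^Ma_j(x)y_j
\end{equation}
along the curve $x=x^*+1/t$, for large $t$. Its solutions satisfy $y_j=\partial_x^jy$, where $y(x)$ is an arbitrary smooth function. Suppose that
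\[
\sum_{j=0}^M\lambda_j(t)y_j+\sum_{j=0}^{k-1}\mu_j(t)z^{(j)}
\]
is a first integral. If $k\geq1$, then $\dot\mu_0=0$ and $\dot\mu_j=-\mu_{j-1}$, so $\pi=\mu_{k-1}$ is a polynomial. Moreover,
\[
\frac{\D}{\D t}\sum_j\lambda_jy_j=-\pi(t)\,Ly.
\]
Integration over $t$, for compactly supported $y$, shows that $\pi(t(x))\,t'(x)$ solves the adjoint equation of $L$. All solutions of that equation are analytic at $x^*$. Since $t(x)=1/(x-x^*)$, the function $\pi(t(x))\,t'(x)$ has a pole at $x^*$ unless $\pi=0$. Hence all $\mu_j$ vanish.

For any $k\geq0$, the sum $\sum_j\lambda_jy_j$ is therefore constant for every function $y$. As $y$ can have an arbitrary jet at one point and vanish near another, all $\lambda_j$ vanish. By Section~\ref{se:known}, $\Delta$ is not identically zero along this curve.

This proves the lemma for Type~I. For Type~II, the homogeneous system along $\nu=-1/t^2$ is \eqref{eq:homogeneous} with constant $a_j$. For Type~III, take $\nu=\ddot x/\dot x=-2/t$. The substitution $y_j=\dot x^{M-j}\chi_j$, together with a change of the sign of $z$ if necessary, turns the homogeneous part of \eqref{eq:IIIlinear} into \eqref{eq:homogeneous} with $L=\partial_x^M$. So in these two cases there is no nonzero linear first integral either.
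\end{proof}

\end{document}
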